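\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\rd}{{\rm d}}
\newcommand{\Ein}{\operatorname{Ein}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp prophet inequalities for distributions\\ with increasing failure rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine sharp constants in prophet inequalities for independent non-negative random variables with increasing failure rate (monotone hazard rate). The optimal stopping rule earns at least $e/(e+1)=0.7310\ldots$ times the expected maximum, and the best single threshold rule earns at least $0.6436\ldots$ times the expected maximum. Both constants are attained; without the failure rate condition both equal $1/2$. If the variables are also identically distributed, the exponential law is least favorable for the ratio at every horizon $n$. This gives the exact worst-case ratio of the optimal rule for each $n$, and its minimum, $0.8632\ldots$, occurs at $n=9$. Finally, if the failure rates are increasing and the variances are at most $\sigma^2$, the regret of the optimal rule is at most $\sigma\int_0^1u^{-1}(1-e^{-u})\,\rd u\approx0.7966\,\sigma$. For identically distributed variables it is at most $\gamma\sigma$, where $\gamma$ is Euler's constant. These last two constants are the best ones that hold for all horizons.
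\end{abstract}

\section{Introduction}
The classical constants in ratio-type prophet inequalities are produced by distributions that take an enormous value with a tiny probability. Many models in reliability and pricing exclude such distributions by assuming an increasing failure rate. This paper finds the constants, and the least favorable distributions, under that assumption.

\paragraph{Optimal stopping.}
Let $X_1,\ldots,X_n$ be independent non-negative integrable random variables with known distributions, observed in this order. Put
\[
X^*=\max_{1\le t\le n}X_t,\qquad M=\bE X^*,\qquad V=V(X_1,\ldots,X_n)=\sup_\tau\bE X_\tau ,
\]
where $\tau$ ranges over stopping times with values in $\{1,\ldots,n\}$. Independent randomization does not increase $V$. Backward induction (Chow, Robbins and Siegmund, 1971) gives
\begin{equation}\label{eq:bellman}
V(X_1,\ldots,X_n)=a+\bE(X_1-a)^+,\qquad a=V(X_2,\ldots,X_n).
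\end{equation}
A \emph{single threshold rule} takes the first observation that exceeds a fixed $\theta\ge0$, and takes $X_n$ if there is none. We write $V_{\rm s}$ for the supremum of its expected reward over $\theta$. A \emph{ratio-type} prophet inequality bounds $V/M$ or $V_{\rm s}/M$ from below over a family of distributions. A \emph{difference-type} inequality bounds the \emph{regret} $M-V$ from above.

\paragraph{Prophet inequalities without shape restrictions.}
The bound $V\ge M/2$ is in Krengel and Sucheston (1978). Samuel-Cahn (1984) showed that a single threshold already achieves it, and $1/2$ is sharp in both cases. For independent identically distributed (iid) variables, the best constant valid for all $n$ is $0.745\ldots$; see Hill and Kertz (1982), Kertz (1986) and Correa et al.\ (2017). For variables in $[0,1]$ the regret is at most $1/4$ (Hill and Kertz, 1981). If one assumes only that the variances are at most $\sigma^2$, the worst-case regret is of order $\sigma\sqrt n$ (Kennedy and Kertz, 1997).

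\paragraph{Prophet inequalities for restricted families.}
Our starting point is the paper of Goldenshluger, Malinovsky and Zeevi (2024). In the iid setting, they use the linearity of rewards in the quantile function to express sharp single threshold constants as values of zero-sum games. They treat restricted families numerically, including distributions with bounded variance and with Pareto-like tails. They also draw attention to two gaps in the literature: exact constants for restricted families at a fixed horizon, and sharp difference-type inequalities without bounded support. Kleiner (2026) has since solved their difference game on $[0,1]$, and Loiseau et al.\ (2026) study related kernels under a variance constraint on the maximum.

A non-negative variable with survival function $\bar F(x)=\bP(X>x)$ has \emph{increasing failure rate} (IFR) if $\bar F$ is log-concave on the whole real line. It has \emph{increasing failure rate average} (IFRA) if $-x^{-1}\ln\bar F(x)$ is non-decreasing on $(0,\infty)$. Constants and non-negative variables with log-concave densities are IFR, and IFR implies IFRA. Neither class allows an atom at $0$ unless $X\equiv0$.

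The closest earlier result that we know is due to Braun, Buttkus and Kesselheim (2021). For iid IFR variables they show that the worst-case ratio is $1-\Theta(1/\ln n)$ for general rules and $1-\Theta(\ln\ln\ln n/\ln n)$ for a single threshold, and that the exponential law attains these orders. Kennedy and Kertz (1991) describe the asymptotics of $V$ for a fixed law in an extreme value domain of attraction. Livanos and Mehta (2022) use the IFR condition in iid cost minimization. We are not aware of earlier sharp constants for the maximization problem over the IFR class.

\paragraph{Main contributions.}
We address both gaps for the IFR family, and we allow all stopping rules.
\begin{enumerate}
\item For independent IFRA variables, $V\ge\frac{e}{e+1}M$ and $V_{\rm s}\ge(0.6436\ldots)M$. The constants are attained by IFR variables, for every $n\ge2$ and every $n\ge3$ respectively (Theorems \ref{th:ind} and \ref{th:single}).
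\item For iid IFR variables and every $n$, the exponential law minimizes $V/M$. One explicit rule, stated in terms of quantiles, guarantees this ratio for all IFR laws (Theorem \ref{th:iid}).
\item For independent IFR variables with variances at most $\sigma^2$, the regret is bounded uniformly in $n$. The best uniform bound is $(0.7965\ldots)\sigma$, and in the iid case it is $\gamma\sigma=(0.5772\ldots)\sigma$ (Theorems \ref{th:diff} and \ref{th:euler}).
\end{enumerate}

\paragraph{Notation.}
The symbols $\xi,\xi_1,\xi_2,\ldots$ denote independent exponential variables with mean one. We write
\[
\psi_X(x)=\bE(X-x)^+,\qquad H_n=\sum_{j=1}^n\frac1j,\qquad \Ein(z)=\int_0^z\frac{1-e^{-u}}{u}\,\rd u .
\]
By \eqref{eq:bellman}, the numbers $v_n=V(\xi_1,\ldots,\xi_n)$ satisfy
\begin{equation}\label{eq:v}
v_0=0,\qquad v_{n+1}=v_n+e^{-v_n}.
\end{equation}
If $F$ is IFR with quantile function $F^\leftarrow$, then $\varphi(u)=F^{\leftarrow}(1-e^{-u})$ is non-negative, non-decreasing and concave on $(0,\infty)$. We extend it to $0$ by continuity. The variable $\varphi(\xi)$ has law $F$.

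\paragraph{Organization.}
Section \ref{s:ind} states the ratio-type inequalities for independent variables, and Section \ref{s:iid} solves the iid case. Section \ref{s:diff} treats the regret. Section \ref{s:disc} discusses the assumptions and the methods, and Section \ref{s:proofs} contains the proofs.

\section{Ratio-type prophet inequalities for independent variables}\label{s:ind}

\begin{theorem}\label{th:ind}{\rm\textbf{(Optimal stopping rules)}}
If $X_1,\ldots,X_n$ are independent and IFRA, then $\bE(X^*-V)^+\le V/e$. Consequently
\begin{equation}\label{eq:main}
V\ge\frac{e}{e+1}\,M .
\end{equation}
For every $n\ge2$ there are IFR variables with $M>0$ for which equality holds.
\end{theorem}

For equality take $X_1=1$, $X_2=\xi$ and $X_t=0$ for $t>2$. Then $V=1$ and $M=1+1/e$.

Let $c_*=0.80646\ldots$ be the unique positive solution of $c(e^c-1)=1$.

\begin{theorem}\label{th:single}{\rm\textbf{(Single threshold stopping rules)}}
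If $X_1,\ldots,X_n$ are independent and IFRA, then
\begin{equation}\label{eq:single}
V_{\rm s}\ge\frac{1+c_*}{2+c_*}\,M=(0.6436\ldots)M .
\end{equation}
For every $n\ge3$ there are IFR variables with $M>0$ for which equality holds, even if ties at the threshold may be broken at random.
\end{theorem}

For equality take $X_1=1$, $X_2=\xi/c_*$ and $X_t=0$ for $t>2$. Accepting $X_1$ yields $1$. Rejecting it requires $\theta\ge1$, and then yields
\[
(\theta+1/c_*)e^{-c_*\theta}\le(1+1/c_*)e^{-c_*}=1 .
\]
On the other hand, $M=1+e^{-c_*}/c_*=(2+c_*)/(1+c_*)$.

\begin{remark}\rm
In both examples the constant variables can be replaced by uniform variables on short intervals. Hence neither inequality can be improved for log-concave densities.
\end{remark}

\section{The least favorable distribution in the iid setting}\label{s:iid}
Let $X_t=\varphi(\xi_t)$ be iid with IFR law $F$. Given levels $u_0=0$ and $u_1,\ldots,u_{n-1}\ge0$, the \emph{quantile rule} with these levels is
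\begin{equation}\label{eq:rule}
\tau=\min\{t:\ \xi_t\ge u_{n-t}\}.
\end{equation}
Before time $n$ it compares $X_t$ with the quantile of $F$ of order $1-e^{-u_{n-t}}$, and it breaks ties by independent randomization. Let $\tau_n$ be the quantile rule with levels $u_k=v_k$. It is optimal for the exponential law.

\begin{theorem}\label{th:iid}{\rm\textbf{(Exact ratio at every horizon)}}
If $X_1,\ldots,X_n$ are iid and IFR, then
\[
V\ge\bE X_{\tau_n}\ge\rho_nM,\qquad \rho_n:=\frac{v_n}{H_n},
\]
with equality for exponential variables. Moreover,
\[
\min_{n\ge1}\rho_n=\rho_9=0.8632\ldots,\qquad \rho_n=1-\frac{\gamma+o(1)}{\ln n}\quad(n\to\infty).
\]
\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{|c|cccccccc|}\hline
$n$&2&3&4&5&6&7&8&9\\ \hline
$v_n$&1.36788&1.62253&1.81993&1.98196&2.11976&2.23982&2.34630&2.44202\\
$\rho_n$&0.91192&0.88501&0.87356&0.86801&0.86521&0.86384&0.86329&0.86322\\ \hline
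\end{tabular}
\caption{The sharp constants for iid IFR variables; $\rho_1=1$.}\label{tab:rho}
\end{table}

\begin{corollary}\label{cor:saddle}{\rm\textbf{(Saddle point)}}
Fix $n$. Suppose that the decision maker chooses a quantile rule, nature chooses an IFR law with positive mean, and the payoff is $\bE X_\tau/M$. This game has value $\rho_n$, and $\tau_n$ and the exponential law form a saddle point.
\end{corollary}
\begin{proof}
By Theorem \ref{th:iid}, $\tau_n$ secures $\rho_n$ against every admissible law. No rule obtains more than $v_n/H_n$ against the exponential law.
\end{proof}

\section{Difference-type prophet inequalities under bounded variance}\label{s:diff}
A variance bound alone allows regret of order $\sqrt n$. With the IFR condition, the bound no longer depends on the horizon. In the next theorem the means are arbitrary and may differ.

\begin{theorem}\label{th:diff}{\rm\textbf{(Independent variables)}}
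If $X_1,\ldots,X_n$ are independent and IFR, with $\var(X_t)\le\sigma^2$ for all $t$, then
\[
M-V\le\bE(X^*-V)^+\le\Ein(1)\,\sigma=(0.7965\ldots)\sigma .
\]
No smaller constant bounds $(M-V)/\sigma$ for all $n$.
\end{theorem}

\begin{theorem}\label{th:euler}{\rm\textbf{(Identically distributed variables)}}
Let $X_1,\ldots,X_n$ be iid and IFR, with variance at most $\sigma^2$. Let $\tau$ be the quantile rule with levels $u_k=\ln(k+1)$. Then
\[
M-V\le M-\bE X_\tau\le\gamma\sigma .
\]
No smaller constant bounds $(M-V)/\sigma$ for all $n$.
\end{theorem}

\begin{remark}\rm
Both bounds on $M-V$ extend to real-valued variables with log-concave survival functions and variances at most $\sigma^2$, such as normal variables. Indeed, such a variable has the form $\varphi(\xi)$ with $\varphi$ concave and non-decreasing on $(0,\infty)$. The variables $\varphi(\xi+\eta)$ are bounded below and converge to it in $L^2$ as $\eta\downarrow0$. A common shift of all variables does not change the regret.
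\end{remark}

\section{Discussion}\label{s:disc}

\paragraph{The cost of a single threshold.}
Over all independent variables, single threshold rules and optimal rules have the same worst-case ratio. Theorems \ref{th:ind} and \ref{th:single} show that this is no longer so in the IFR class. The regrets differ even more. For iid exponential variables the regret of the best single threshold is unbounded in $n$, by Braun et al.\ (2021); taking $X_n$ by default changes the reward in their model by at most one mean. The regret in Theorem \ref{th:euler} stays bounded.

\paragraph{The shape condition.}
Theorem \ref{th:ind} fails for the larger class of laws that are ``new better than used in expectation'', that is, whose mean residual life never exceeds the mean. Let $X_1=1+\epsilon$ and $X_3=\xi_3$. Let $X_2$ equal $1+\xi_2$ with probability $\epsilon$ and $1$ otherwise. These variables belong to that class, and $V=1+\epsilon$. Direct integration gives
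\[
M-V=\frac1e+\Big(1-\frac{3}{2e}\Big)\epsilon+O(\epsilon^2),
\]
which exceeds $V/e$ for small $\epsilon>0$.

\paragraph{Methods.}
Comparison with exponential laws through single crossing is a standard tool of reliability theory (Barlow and Proschan, 1975). Placing a constant in front of a sequence, which turns the regret into $\bE(X^*-V)^+$, is a device of Hill and Kertz (1981). Linearity in the quantile function is used as in Goldenshluger et al.\ (2024). Time-dependent quantile rules appear in Correa et al.\ (2017), and the acceptance probabilities $1/(n-t+1)$ of Theorem \ref{th:euler} appear in Braun et al.\ (2021).

The main step in Theorems \ref{th:ind} and \ref{th:diff} is a bound on the whole function $\psi_{X^*}$ above $V$ that is preserved by the recursion \eqref{eq:bellman}. For the ratio, the bound comes from the exponential law with mean $V$. For the regret, it comes from the Gumbel law with location $V$ and scale $\sigma$.

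\paragraph{Remaining questions.}
Theorems \ref{th:diff} and \ref{th:euler} do not give the worst-case regret at a fixed horizon. We also do not determine the exact single threshold ratio for iid IFR variables.

\section{Proofs of main results}\label{s:proofs}
All decimals below are values of explicit elementary expressions, possibly involving $c_*$, and can be checked with a calculator.

\subsection{Preliminaries}
We use one result from reliability theory: the maximum of finitely many independent IFRA variables is IFRA (Birnbaum, Esary and Marshall, 1966; Barlow and Proschan, 1975, Chapter 4).

\begin{lemma}\label{lem:sub}
Let $X$ and $X'$ be independent of $Y$, all three being integrable. If $\psi_X\le\psi_{X'}$ on $[a,\infty)$, then $\psi_{X\vee Y}\le\psi_{X'\vee Y}$ on $[a,\infty)$.
\end{lemma}
\begin{proof}
Condition on $Y=y$ and use $\bE(X\vee y-x)^+=(y-x)^++\psi_X(x\vee y)$.
\end{proof}

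\begin{lemma}\label{lem:cross}
Let $X$ be IFRA, $a\ge0$ and $\theta>0$. If $\psi_X(a)\le\theta e^{-a/\theta}$, then $\psi_X(x)\le\theta e^{-x/\theta}=\psi_{\theta\xi}(x)$ for all $x\ge a$. If $a>0$ and $\psi_X(a)=\theta e^{-a/\theta}$, then also $\bP(X>a)\ge e^{-a/\theta}$.
\end{lemma}
\begin{proof}
The set $\{x>0:\bar F(x)<e^{-x/\theta}\}$ is empty or is an interval unbounded to the right. Hence $\psi_X(x)-\theta e^{-x/\theta}$ is first non-increasing and then non-decreasing, where either stage may be absent. It tends to $0$ at infinity, which gives the first claim. If $a$ belonged to that set, integration over $[a,\infty)$ would give $\psi_X(a)<\theta e^{-a/\theta}$. This proves the second claim.
\end{proof}

\begin{lemma}\label{lem:v}
We have $e^{-v_n}\le1/(n+1)$ and $ne^{-v_n}\to1$. The sequence $\delta_n:=H_n-v_n$ is non-decreasing and tends to $\gamma$. Moreover, $\rho_n\ge\rho_9>0.863$ for all $n$.
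\end{lemma}
\begin{proof}
Put $N_n=e^{v_n}$. By \eqref{eq:v}, $N_0=1$ and $N_{n+1}=N_ne^{1/N_n}$. Therefore
\[
1\le N_{n+1}-N_n\le e^{1/N_n}.
\]
This gives $N_n\ge n+1$ and $N_n/n\to1$, and the claims about $\delta_n$ follow.

Since $11<N_9<11.5$ and $e^{1/11}<1.15$, we have $N_n\le1.15(n+1)$ for $n\ge9$. As $1/1.15>\rho_9$, the sequence $v_n-\rho_9H_n$ increases for $n\ge9$, starting from $0$. Table \ref{tab:rho} covers $n\le9$.
\end{proof}

We also record some formulas for the iid case with $n\ge2$. Consider the rule \eqref{eq:rule} and put $W=u_{n-\tau}$. Let $T_n$ be the second largest of $\xi_1,\ldots,\xi_n$. Lack of memory gives
\begin{equation}\label{eq:memory}
\xi_\tau\overset{d}{=}W+\xi,\qquad \max_{t\le n}\xi_t\overset{d}{=}T_n+\xi,\qquad T_n\overset{d}{=}\sum_{j=2}^n\frac{\xi_j}{j},
\end{equation}
with independent summands. In particular $\bE T_n=H_n-1$. For $b\ge0$ and $y=1-e^{-b}$,
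\begin{equation}\label{eq:T}
\bP(T_n>b)=1-y^n-ny^{n-1}(1-y),\qquad \bE(T_n\wedge b)=\sum_{j=1}^n\frac{y^j}{j}-y^n .
\end{equation}
The second identity follows by integrating the first. Finally, every continuous non-decreasing concave function $g$ on $[0,\infty)$ can be written as
\begin{equation}\label{eq:mix}
g(u)=g(0)+\beta u+\int_{(0,\infty)}(u\wedge b)\,\nu(\rd b),
\end{equation}
where $\beta\ge0$ and $\nu$ is a non-negative measure.

\subsection{Proof of Theorem \ref{th:ind}}
1$^0$. We first treat two exponential variables.

\begin{lemma}\label{lem:two}
Let $a,\theta>0$ and $w=a+\theta e^{-a/\theta}$. Then $\bE(\theta\xi_1\vee a\xi_2-w)^+\le w/e$.
\end{lemma}
\begin{proof}
By scaling assume $\theta=1$. Put $\epsilon=e^{-a}$ and $y=\epsilon/a$, so that $w=a+\epsilon=a(1+y)$. The expectation equals
\[
e^{-w}+ae^{-w/a}-\frac{a}{1+a}\,e^{-w-w/a}.
\]
After multiplication by $e/\epsilon$, the claim becomes
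\begin{equation}\label{eq:key}
e^{1-\epsilon}-\frac{a}{1+a}\,e^{-y-\epsilon}\le1+\frac{1-e^{-y}}{y}.
\end{equation}

\emph{Case $a\ge1$.} Multiply \eqref{eq:key} by $e^\epsilon$. Use $e^{-y}\ge1-y$ on the left, and $e^\epsilon\ge1+\epsilon$ and $(1-e^{-y})/y\ge1-y/2$ on the right. After division by $1+\epsilon$ it suffices to prove
\[
\frac{e-1}{1+\epsilon}+\frac1{1+a}+\frac{\epsilon}{2a}\le2 .
\]
Since $\frac{e-1}{1+\epsilon}-\frac1{2a}\ge\frac{e-1}{1+1/e}-\frac12>\frac34$, this follows from
\[
\frac1{1+a}\le3-e+\frac34e^{-a}.
\]
The last inequality is clear for $a\ge3$. On $[1,3]$ convexity gives $\frac1{1+a}\le\frac{5-a}{8}$ and $\frac34e^{-a}\ge\frac{1+\ln6-a}{8}$. It remains to note that $3-e+\frac{1+\ln6}{8}>0.63>\frac58$.

\emph{Case $a<1$.} The derivative of $e^{1-\epsilon}$ in $a$ is $\epsilon e^{1-\epsilon}\le1$, so $e^{1-\epsilon}\le1+a$. Thus it suffices to prove
\begin{equation}\label{eq:key2}
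\frac{e^{-y-\epsilon}}{1+a}+\frac{1-e^{-y}}{\epsilon}\ge1 .
\end{equation}
If $\epsilon\ge1/2$, the inequality $-\ln u\le(1-u)/\sqrt u$ on $(0,1)$ gives
\[
\ln\epsilon\,\ln(1-\epsilon)\le\sqrt{\epsilon(1-\epsilon)}\le\epsilon .
\]
This says that $e^{-y}\le1-\epsilon$, and \eqref{eq:key2} follows.

Now let $1/e<\epsilon<1/2$. For fixed $a$ and $\epsilon$ the left side of \eqref{eq:key2} increases in $y$, and $y\ge\epsilon$. So it is at least
\[
\frac{e^{-2\epsilon}}{1-\ln\epsilon}+\frac{1-e^{-\epsilon}}{\epsilon}.
\]
Both terms decrease in $\epsilon$ on this range, the first because $\epsilon(1-\ln\epsilon)\ge2/e>1/2$. Their sum at $\epsilon=1/2$ is $1.004\ldots>1$.
\end{proof}

2$^0$. We prove $\psi_{X^*}(V)\le V/e$ by induction on $n$. For $n=1$ and $X_1\not\equiv0$, apply Lemma \ref{lem:cross} with $a=0$ and $\theta=\bE X_1$.

For $n\ge2$ put $Y=\max_{t\ge2}X_t$ and $a=V(X_2,\ldots,X_n)$. If $a=0$, then $Y=0$ and we are in the case $n=1$. If $\psi_{X_1}(a)=0$, then $X_1\le a=V$ and the induction hypothesis gives the claim.

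Otherwise choose $\theta>0$ with $\theta e^{-a/\theta}=\psi_{X_1}(a)$. By \eqref{eq:bellman}, $V=a+\theta e^{-a/\theta}$. The variable $Y$ is IFRA and $\psi_Y(a)\le a/e$. So Lemma \ref{lem:cross} gives
\[
\psi_{X_1}\le\psi_{\theta\xi_1}\quad\text{and}\quad\psi_Y\le\psi_{a\xi_2}\quad\text{on }[a,\infty).
\]
Two applications of Lemma \ref{lem:sub}, followed by Lemma \ref{lem:two}, yield $\psi_{X^*}(V)\le V/e$. Finally $M\le V+\psi_{X^*}(V)$, which proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{th:single}}
If $V_{\rm s}=0$, all variables vanish. So assume $V_{\rm s}=1$. It suffices to show that
\[
B:=\psi_{X^*}(1)\le\mu_*:=\frac{e^{-c_*}}{c_*}=\frac1{1+c_*}=0.55356\ldots
\]

1$^0$. Put $\mu_i=\psi_{X_i}(1)$ and $q_i=\bP(X_i>1)$. The rule with threshold $1$ earns at most $1$. It also earns at least $\sum_i(q_i+\mu_i)\prod_{j<i}(1-q_j)$. Hence
\begin{equation}\label{eq:K}
\sum_i\mu_i\prod_{j<i}(1-q_j)\le\prod_j(1-q_j).
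\end{equation}
No $q_i$ equals $1$, since the first such index would make the left side positive and the right side zero. Dividing by the right side shows that \eqref{eq:K} remains true if the $q_j$ are decreased while the $\mu_i$ stay fixed.

Indices with $\mu_i=0$ affect neither \eqref{eq:K} nor $B$, so we discard them. If none remain, $B=0$. For the others define $c_i>0$ by $e^{-c_i}/c_i=\mu_i$. Lemma \ref{lem:cross} gives
\[
q_i\ge e^{-c_i}=c_i\mu_i,\qquad \psi_{X_i}(1+x)\le\mu_ie^{-c_ix}\quad(x\ge0).
\]
Put $c=\min_ic_i$. By \eqref{eq:K}, $\mu_i\le1-q_i\le1-e^{-c_i}$ for each $i$, and so $c\ge c_*$.

Let $J$ be a set of indices and $0<d\le\min_{i\in J}c_i$. By Lemma \ref{lem:sub}, $B$ does not decrease if the $X_i$, $i\in J$, are replaced by independent $X_i'$ with $\bP(X_i'>1+x)=d\mu_ie^{-dx}$ for $x\ge0$. Since $1-su\ge(1-s)^u$ for $s\in[0,1)$ and $u\in[0,1]$,
\begin{equation}\label{eq:crowd}
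\bP\Big(\max_{i\in J}X_i'\le1+x\Big)\ge\exp(-Le^{-dx})\quad\text{whenever}\quad e^{-L}\le Q:=\prod_{i\in J}(1-d\mu_i).
\end{equation}

2$^0$. Suppose that $c\ge1.2$. Let $J$ contain all indices and take $d=1.2$. With $d\mu_j$ in place of $q_j$, \eqref{eq:K} reads $(1-Q)/d\le Q$. So \eqref{eq:crowd} holds with $L=\ln2.2$, and
\[
B\le\frac{\Ein(L)}{1.2}\le\frac{L-L^2/4+L^3/18}{1.2}<0.551<\mu_* .
\]

3$^0$. Suppose that $c_*\le c<1.2$, and let $c_k=c$. Put
\[
p=e^{-c},\qquad\mu(c)=\frac{e^{-c}}{c},\qquad\kappa=\kappa(c)=1-e^{-c}-\frac{e^{-c}}{c}.
\]
If $k$ is the only index, then $B=\mu(c)\le\mu_*$. Otherwise let $J$ consist of the other indices, put $c'=\min_{i\in J}c_i$, and let $c\le d\le c'$.

In \eqref{eq:K} replace $q_k$ by $p$, and $q_j$ by $d\mu_j$ for $j\in J$. The left side is then the expected prize at the first success in a sequence of independent trials. The prize is $1/d$ for trials in $J$, and $1/c\ge1/d$ for trial $k$. So the left side is at least $(1-Q)/d+Q\mu(c)$, while the right side is $Q(1-p)$. Therefore
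\begin{equation}\label{eq:Q}
1/Q\le1+d\kappa .
\end{equation}
For $d=c'$ we have $Q\le1-e^{-c'}$, and \eqref{eq:Q} gives $c'(e^{c'}-1)\kappa\ge1$. In particular $\kappa>0$.

From now on let $d$ be the smallest number with $d\ge c$ and
\begin{equation}\label{eq:d}
d(e^d-1)\kappa\ge1 .
\end{equation}
Then $d\le c'$. Since $\kappa\le\kappa(1.2)<0.448$, \eqref{eq:d} implies $d>1.1$. The number $z=d\kappa$ equals $c\kappa$ or $1/(e^d-1)$, so $z<0.54$.

Put $L=\ln(1+z)$ and $\alpha=c/d\in(0,1]$. We also replace $X_k$ by $\xi/c$, using Lemma \ref{lem:sub}. By \eqref{eq:crowd}, \eqref{eq:Q} and the substitution $u=e^{-dx}$,
\[
B\le\mu(c)+\frac1d\int_0^1\frac{1-e^{-Lu}}{u}\,(1-pu^\alpha)\,\rd u .
\]
We have $1-e^{-s}\le s-0.4s^2$ on $[0,0.6]$. Put $\omega=\int_0^1(1-pu^\alpha)\,\rd u=1-pd/(c+d)$. Since $p<\frac12$ and $\frac1{2+\alpha}-\frac5{12(1+\alpha)}\le\frac16$,
\[
\int_0^1u(1-pu^\alpha)\,\rd u=\frac12-\frac{p}{2+\alpha}\ge\frac5{12}\,\omega .
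\]
It follows that
\[
B-\mu(c)\le\frac\omega d\,L\Big(1-\frac L6\Big)\le\frac\omega d\Big(\frac1L+\frac16\Big)^{-1}.
\]
Next, $\frac1z=\frac1{e^L-1}\le\frac1L-\frac12+\frac L{12}$ and $L<0.54$, so $\frac1z+0.6\le\frac1L+\frac16$. We arrive at
\begin{equation}\label{eq:B}
B\le\mu(c)+\frac{\omega\kappa}{1+0.6\,d\kappa}.
\end{equation}

4$^0$. Both $\mu_*-\mu(c)$ and $\kappa(c)$ vanish at $c_*$. The ratio of their derivatives is $(c+1)/(c^2+c+1)$, which decreases. Hence $(\mu_*-\mu(c))/\kappa(c)$ decreases in $c$.

On each interval in the table below we have $\mu_*-\mu(c)\ge\lambda\kappa(c)$ and $d\ge d_0$. It is enough to check these at the right endpoint, using \eqref{eq:d} for the second. By \eqref{eq:B}, it remains to show that $\omega\le\lambda(1+0.6d\kappa)$. This follows from
\[
g(c):=\frac{d_0e^{-c}}{c+d_0}+0.6\lambda d_0\kappa(c)\ge1-\lambda .
\]
The function $g$ increases, because
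\[
g'(c)=d_0e^{-c}\Big[0.6\lambda\Big(1+\frac1c+\frac1{c^2}\Big)-\frac1{c+d_0}-\frac1{(c+d_0)^2}\Big]>0
\]
when $\lambda\ge0.675$, $c\le1.2$ and $c+d_0\ge1.9$. The last column of the table therefore completes the proof.
\[
\begin{array}{|c|c|c|c|c|}\hline
\text{interval}&\kappa\text{ at right endpoint}&\lambda&d_0&g\text{ at left endpoint}\\ \hline
{[c_*,0.93]}&0.1812&0.713&1.5&0.2903\\
{[0.93,1.09]}&0.3553&0.689&1.2&0.3122\\
{[1.09,1.2]}&0.4478&0.675&1.1&0.3272\\ \hline
\end{array}
\]
\qed

\subsection{Proof of Theorem \ref{th:iid}}
The claims about the sequence $\rho_n$ follow from Lemma \ref{lem:v}. The case $n=1$ is trivial. Let $n\ge2$, and write $\tau=\tau_n$, $\rho=\rho_n$, $W_n=v_{n-\tau}$ and $\xi^*=\max_{t\le n}\xi_t$.

1$^0$. We must show that $\bE\varphi(\xi_\tau)\ge\rho\,\bE\varphi(\xi^*)$. We have $\varphi(0)\ge0$, $\rho\le1$ and $\bE\xi_\tau=v_n=\rho\,\bE\xi^*$. By \eqref{eq:mix} it suffices to prove, for all $b\ge0$, that
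\[
\Delta(b):=\bE(\xi_\tau\wedge b)-\rho\,\bE(\xi^*\wedge b)=\rho\,\psi_{\xi^*}(b)-\psi_{\xi_\tau}(b)\ge0 .
\]
Note that $\Delta(0)=\Delta(\infty)=0$ and $\Delta'(b)=\bP(\xi_\tau>b)-\rho\,\bP(\xi^*>b)$.

2$^0$. \emph{The case $n\ge7$.} If $Z$ is independent of $\xi$, then $\psi_{Z+\xi}(b)=\psi_Z(b)+\bP(Z+\xi>b)$. With \eqref{eq:memory} this gives
\[
e^{-b}\big(e^b\Delta(b)\big)'=\rho\,\psi_{T_n}(b)-\psi_{W_n}(b).
\]
We show that the right side is non-negative. This is clear for $b\ge v_n$, so let $b=v_n-t$ with $0\le t\le v_n$.

First, for all $m\ge1$ and all real $x$,
\begin{equation}\label{eq:W}
\bE W_m=v_m-1,\qquad\bE(x-W_m)^+\le e^{x-v_m}.
\end{equation}
The mean follows from \eqref{eq:memory}. The inequality holds for $W_1=0$, and we proceed by induction. The variable $W_{m+1}$ equals $v_m$ with probability $s=e^{-v_m}$, and otherwise has the law of $W_m$. For $x\le v_m$ this gives
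\[
\bE(x-W_{m+1})^+\le(1-s)e^{x-v_m}\le e^{x-v_{m+1}}.
\]
For $x>v_m$ the expectation equals $1+x-v_{m+1}\le e^{x-v_{m+1}}$. This proves \eqref{eq:W}.

Consequently $\psi_{W_n}(v_n-t)\le f(t):=t-1+e^{-t}$, and it suffices to prove
\begin{equation}\label{eq:fh}
f(t)\le\rho_nh_n(t)\quad(0\le t\le v_n),\qquad h_n(t):=\psi_{T_n}(v_n-t).
\end{equation}
By \eqref{eq:memory}, Jensen's inequality and Lemma \ref{lem:v},
\[
h_{n+1}(t)\ge\psi_{T_n}\Big(v_n+e^{-v_n}-\frac1{n+1}-t\Big)\ge h_n(t).
\]
Thus $h_n\ge h_7$. Compute the tangents to the convex function $\psi_{T_7}$ from \eqref{eq:T} at $y=9/10$, $3/4$ and $2/3$. For $t\ge0$ they give
\[
h_7(t)\ge\max\{0.084,\ \ 0.555t-0.095,\ \ 0.736t-0.276\}.
\]
The function $f/0.863$ is convex. Its values at $t=0,\,0.3,\,1,\,1.4$ are at most $0,\,0.048,\,0.427,\,0.750$. Comparing endpoints, we see that it lies below the three lines on $[0,0.3]$, $[0.3,1]$ and $[1,1.4]$ respectively. Since $\rho_n>0.863$, \eqref{eq:fh} holds on $[0,1.4]$.

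On $[1.4,v_n]$ we use $h_n(t)\ge\bE T_n-v_n+t=\delta_n-1+t$, and again it is enough to check the endpoints. At $t=1.4$ we have $\delta_n+0.4\ge\delta_7+0.4>0.753$. At $t=v_n$, the inequality $f(v_n)\le\rho_n(H_n-1)$ is equivalent to $v_n/(e^{v_n}-1)\le\delta_n$. This holds because $v_n>2$ and $2/(e^2-1)<0.32<\delta_7$.

3$^0$. \emph{The case $2\le n\le6$, $b\ge1$.} Put $y=1-e^{-b}$ and $y_k=1-e^{-v_k}$. Then
\[
\Delta'(b)=D(y):=1-\rho+\rho y^n-C_n(y),
\]
where $C_n(y)=\bP(\xi_\tau\le b)$ is given by
\[
C_1(y)=y,\qquad C_{m+1}(y)=(y-y_m)^++y_mC_m(y).
\]
The function $C_n$ is piecewise linear with knots $y_1,\ldots,y_{n-1}$. The values of $D$ at the knots are as follows.
\[
\begin{array}{|c|ccccc|}\hline
&y_1=0.63212&y_2=0.74535&y_3=0.80260&y_4=0.83796&y_5=0.86220\\ \hline
n=2&0.0529&&&&\\
n=3&0.0407&0.0459&&&\\
n=4&0.0269&0.0465&0.0375&&\\
n=5&0.0193&0.0387&0.0428&0.0300&\\
n=6&0.0173&0.0306&0.0399&0.0372&0.0235\\ \hline
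\end{array}
\]
Between consecutive knots at distance $\ell$, $D$ lies at most $\ell^2\max D''/8$ below its chord. On $[y_1,y_2]$ we have $\ell<0.114$ and $D''<10$. On the later intervals $\ell<0.058$ and $D''<30$. The deviation is below $0.017$ in each case, so $D>0$ on $[y_1,y_{n-1}]$.

On $[y_{n-1},1]$ the function $D$ is convex and $D(1)=0$. Once it is non-positive, it therefore stays so. It follows that on $[1,\infty)$, $\Delta$ first increases and afterwards does not increase. Hence $\Delta\ge\min\{\Delta(1),0\}$ there, and it remains to prove $\Delta\ge0$ on $[0,1]$.

4$^0$. \emph{The case $2\le n\le6$, $b\le1$.} Here
\[
D(y)=1-\rho-ry+\rho y^n,\qquad r=y_1\cdots y_{n-1},\qquad\Delta(b)=\int_0^y\frac{D(u)}{1-u}\,\rd u .
\]
For $n=2$ we have $\rho=\frac23(1+e^{-1})$, and the roots of $D$ are $0.193\ldots$ and $1/2$. So the only local minimum of $\Delta$ in $(0,1]$ is
\[
\Delta(\ln2)=\frac{\ln2}{e}+\frac{1-e^{-1}}{2}-\frac{5(1+e^{-1})}{12}=0.0011\ldots>0 .
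\]
For $n=3,4,5,6$ the minimum of the polynomial over $y\ge0$ is
\[
1-\rho-\Big(1-\frac1n\Big)r\Big(\frac{r}{n\rho}\Big)^{1/(n-1)}\approx-0.0173,\ -0.0087,\ 0.0002,\ 0.0084,
\]
respectively. Thus $D>-0.018$. Also $D(y)\ge0.114-0.472y>0$ for $y\le0.24$. Hence $\Delta$ increases up to $b_0=-\ln0.76>0.27$, and
\[
\Delta(b_0)\ge\int_0^{0.24}(0.114-0.472u)\,\rd u>0.0137 .
\]
On $[b_0,1]$ we get $\Delta>0.0137-0.018\cdot0.73>0$. \qed

\subsection{Proof of Theorem \ref{th:diff}}
The case $\sigma=0$ is trivial, so assume $\sigma=1$.

1$^0$. We first convert the variance bound into a differential inequality for $\psi_X$.

\begin{lemma}\label{lem:var}
Let $X$ be IFR with $\var(X)\le1$, and put $\psi=\psi_X$.
\begin{itemize}
\item[{\rm(i)}] For all $x$, $\bP(X>x)\ge\psi(x)/\sqrt{1+\psi(x)^2}$.
\item[{\rm(ii)}] If $w=a+\psi(a)$, then $\psi(x)\le\Ein\big((e^w-e^a)e^{-x}\big)$ for all $x\ge w$.
\end{itemize}
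\end{lemma}
\begin{proof}
(i) Put $S=\bP(X>x)$. The cases $S=0$ and $S=1$ are trivial. Otherwise write $X=\varphi(\xi)$ and $t=-\ln S$. Then $x=\varphi(t)$ and
\[
\psi(x)=\int_t^\infty\varphi'(u)e^{-u}\,\rd u=S\,\bE\varphi'(t+\xi).
\]
Let $\beta=S/(1-S)$, and let $Z$ have density $\frac{1+\beta}{\beta}(e^{-u}-e^{-(1+\beta)u})$ on $(0,\infty)$. Since $(1+\beta)/\beta=e^t$, we have $\bP(Z>u)\le e^{t-u}$. So $Z$ is stochastically smaller than $t+\xi$. As $\varphi'$ is non-increasing, $\bE\varphi'(t+\xi)\le\bE\varphi'(Z)$. Moreover,
\[
\cov\big(\varphi(\xi),-e^{-\beta\xi}\big)=\int_0^\infty\varphi'(u)\cov\big({\bf1}\{\xi>u\},-e^{-\beta\xi}\big)\,\rd u=\frac{\beta}{(1+\beta)^2}\,\bE\varphi'(Z).
\]
The variance of $e^{-\beta\xi}$ is $\beta^2/[(1+\beta)^2(1+2\beta)]$. By the Cauchy--Schwarz inequality,
\[
\bE\varphi'(Z)\le\frac{1+\beta}{\sqrt{1+2\beta}}=\frac1{\sqrt{1-S^2}}.
\]
Thus $\psi(x)\le S/\sqrt{1-S^2}$, which is (i).

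(ii) For $0\le s\le4/3$ we have
\[
1-e^{-s}\le\frac{s}{1+s/2}\le\frac{s}{\sqrt{1+s^2}}.
\]
So (i) gives $-\psi'\ge1-e^{-\psi}$ almost everywhere on the half-line $\{\psi\le4/3\}$. Equivalently, $e^x(e^{\psi(x)}-1)$ is non-increasing there. We claim that
\begin{equation}\label{eq:logistic}
e^x(e^{\psi(x)}-1)\le e^w-e^a\qquad(x\ge w).
\end{equation}
If $\psi(a)\le4/3$, this follows by comparing $x$ with $a$. Suppose that $\psi(a)>4/3$. The variable $X\vee a$ has mean $w$ and variance at most $1$, so $\psi(w)=\frac12\bE|X\vee a-w|\le\frac12$. Comparing $x$ with $w$, we get
\[
e^x(e^{\psi(x)}-1)\le e^w(e^{1/2}-1)\le e^w(1-e^{-4/3})\le e^w-e^a .
\]
This proves \eqref{eq:logistic}. Statement (ii) follows because $\ln(1+z)\le\Ein(z)$, as is seen by differentiation.
\end{proof}

2$^0$. For $\lambda>0$ let $G_\lambda$ have the Gumbel distribution function $\exp(-\lambda e^{-x})$. Then $\psi_{G_\lambda}(x)=\Ein(\lambda e^{-x})$. The maximum of independent $G_\lambda$ and $G_{\lambda'}$ has the law of $G_{\lambda+\lambda'}$. We prove by induction that
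\begin{equation}\label{eq:gumbel}
\psi_{X^*}(x)\le\Ein(e^{V-x})\qquad(x\ge V).
\end{equation}
For $n=1$ apply Lemma \ref{lem:var}(ii) with $a=0$.

For $n\ge2$ put $Y=\max_{t\ge2}X_t$ and $a=V(X_2,\ldots,X_n)$. If $V=a$, then $X_1\le a$ and \eqref{eq:gumbel} is the induction hypothesis. Otherwise put $\lambda=e^a$ and $\lambda'=e^V-e^a$. On $[V,\infty)$ we have $\psi_Y\le\psi_{G_\lambda}$ by induction, and $\psi_{X_1}\le\psi_{G_{\lambda'}}$ by Lemma \ref{lem:var}(ii) and \eqref{eq:bellman}. Since $\lambda+\lambda'=e^V$, Lemma \ref{lem:sub} gives \eqref{eq:gumbel}. Taking $x=V$ proves the inequality of the theorem.

3$^0$. For sharpness consider the sequence $v_n,\xi_1,\ldots,\xi_n$. Its value is $v_n$, and its regret is
\[
\int_0^\infty\big[1-(1-e^{-v_n-x})^n\big]\,\rd x .
\]
By Lemma \ref{lem:v} and dominated convergence, this tends to $\int_0^\infty[1-\exp(-e^{-x})]\,\rd x=\Ein(1)$. \qed

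\subsection{Proof of Theorem \ref{th:euler}}
For standard exponential variables $M-V=\delta_n\to\gamma$, which proves sharpness. It remains to prove the upper bound for $n\ge2$.

1$^0$. The rule accepts with probability $1/k$ when $k$ observations remain, counting the current one. Hence $K=n-\tau+1$ is uniform on $\{1,\ldots,n\}$, and $W=\ln K$ in \eqref{eq:memory}. The function $g(u)=\bE\varphi(u+\xi)$ is continuous, concave and non-decreasing, and
\[
M-\bE X_\tau=\bE g(T_n)-\bE g(\ln K).
\]
We show below that
\begin{equation}\label{eq:Gamma}
\Gamma(b):=\bE(T_n\wedge b)-\bE\big((\ln K)\wedge b\big)\le\gamma(1-e^{-b})=\gamma\,\bE(\xi\wedge b)\qquad(0<b\le\infty).
\end{equation}
By \eqref{eq:mix}, this implies
\[
M-\bE X_\tau\le\gamma\,[\bE g(\xi)-g(0)]=\gamma\int_0^\infty\varphi(u)(u-1)e^{-u}\,\rd u=\gamma\cov(\varphi(\xi),\xi)\le\gamma\sigma .
\]

2$^0$. Let $b\ge\ln n$. The function $\Gamma$ is non-decreasing on this range. We use the standard bounds $H_n\le\ln n+\gamma+\frac1{2n}$ and $\ln n!\ge n\ln n-n+\frac12\ln(2\pi n)$. They give
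\[
\Gamma(b)\le H_n-1-\frac{\ln n!}{n}\le\gamma-\frac{\ln(2\pi n)-1}{2n}\le\gamma\Big(1-\frac1n\Big)\le\gamma(1-e^{-b}),
\]
because $(\ln(4\pi)-1)/2>0.76>\gamma$.

3$^0$. Let $0<b<\ln n$. Put $y=1-e^{-b}$ and $z=ne^{-b}>1$. Since $\bP(\ln K\le u)\le e^u/n$, we have $\bE((\ln K)\wedge b)\ge b-y/z$. From \eqref{eq:T} and $b=\sum_{j\ge1}y^j/j$ we obtain
\[
\frac{\Gamma(b)}{y}\le\frac1z-y^{n-1}-y^n\sum_{i\ge0}\frac{y^i}{n+1+i}\le\frac1z-y^{n-1}-\frac{y^n}{1+z}.
\]
The last step is Jensen's inequality for the geometric weights $(1-y)y^i$. If $z\ge2$, the right side is at most $1/2<\gamma$.

If $1<z<2$, put $r=2-z$. Convexity gives $1/z\le(1+r)/2$. Bernoulli's inequality gives
\[
y^{n-1}=\Big(1-\frac1n\Big)^{n-1}\Big(1-\frac{z-1}{n-1}\Big)^{n-1}\ge\frac re,\qquad y^n=\Big(1-\frac zn\Big)^n\ge\frac{r^2}{4}.
\]
Therefore
\[
\frac{\Gamma(b)}{y}\le\frac12+\Big(\frac12-\frac1e\Big)r-\frac{r^2}{12}\le\frac12+3\Big(\frac12-\frac1e\Big)^2<0.56<\gamma .
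\]
This proves \eqref{eq:Gamma} and the theorem. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Barlow, R.~E. and Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, New York.
\item Birnbaum, Z.~W., Esary, J.~D. and Marshall, A.~W. (1966). A stochastic characterization of wear-out for components and systems. \emph{Ann. Math. Statist.} 37, 816--825.
\item Braun, A., Buttkus, M. and Kesselheim, T. (2021). Asymptotically optimal welfare of posted pricing for multiple items with MHR distributions. arXiv:2107.00526.
\item Chow, Y.~S., Robbins, H. and Siegmund, D. (1971). \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, Boston.
\item Correa, J., Foncea, P., Hoeksma, R., Oosterwijk, T. and Vredeveld, T. (2017). Posted price mechanisms for a random stream of customers. \emph{Proc. ACM Conference on Economics and Computation}, 169--186.
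\item Goldenshluger, A., Malinovsky, Y. and Zeevi, A. (2024). Optimal single threshold stopping rules and sharp prophet inequalities. arXiv:2404.12949.
\item Hill, T.~P. and Kertz, R.~P. (1981). Additive comparisons of stop rule and supremum expectations of uniformly bounded independent random variables. \emph{Proc. Amer. Math. Soc.} 83, 582--585.
\item Hill, T.~P. and Kertz, R.~P. (1982). Comparisons of stop rule and supremum expectations of i.i.d.\ random variables. \emph{Ann. Probab.} 10, 336--345.
\item Kennedy, D.~P. and Kertz, R.~P. (1991). The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d.\ random variables. \emph{Ann. Probab.} 19, 329--341.
\item Kennedy, D.~P. and Kertz, R.~P. (1997). A prophet inequality for independent random variables with finite variances. \emph{J. Appl. Probab.} 34, 945--958.
\item Kertz, R.~P. (1986). Stop rule and supremum expectations of i.i.d.\ random variables: a complete comparison by conjugate duality. \emph{J. Multivariate Anal.} 19, 88--112.
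\item Kleiner, I. (2026). Exact finite-horizon difference prophet inequalities for randomized single-threshold rules. arXiv:2611.38122.
\item Krengel, U. and Sucheston, L. (1978). On semiamarts, amarts, and processes with finite value. In \emph{Probability on Banach Spaces}, 197--266. Dekker, New York.
\item Livanos, V. and Mehta, R. (2022). Prophet inequalities for cost minimization. arXiv:2209.07988.
\item Loiseau, P., Molina, M., Perchet, V., Perez-Salazar, S. and Verdugo, V. (2026). Kernel methods for refined prophet inequalities. Preprint.
\item Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Ann. Probab.} 12, 1213--1216.
\end{list}
\end{document}
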